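# Sharp Bounds on the Transferability Matrix in Multi-source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Xu, Huang and Zheng measure transferability by the optimal coefficients for combining source and target models. This paper lets every task in a collection take its turn as the target, and asks how many tasks can then fail to benefit from the others. For every family of distributions, we characterize this number, up to constants, by the size of the largest subset in which no member is close to a mixture of the rest. The bound does not depend on the number of tasks. For arbitrary tasks in a linear family of dimension $D\ge2$, with $N$ samples in total, we show that the worst-case average testing loss has order $N^{-4/(D+3)}$, whereas existing covering-number guarantees give $N^{-2/(D+2)}$. On twice differentiable families with $s$ parameters the order is $N^{-4/(s+4)}$, which is minimax optimal among all estimators. Finally, for large alphabets, a quadratic program attains these rates from the samples without knowing the family.

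## 1 Introduction

Multi-source transfer learning improves a model for one task by using samples from several others. Tong et al. [1] study convex combinations of the empirical distributions of the tasks. They compute the $\chi^2$ testing loss exactly, and define transferability as the minimizing vector of coefficients. Their analysis fixes one target, and for an unfavorable target the sources contribute almost nothing.

In many applications, however, each hospital or user supplies data and also needs a model. The transferability vectors then form the rows of a matrix, whose diagonal records how much each task relies on itself. This raises a question about the whole collection: *how many tasks can be left to rely on their own samples?*

The available answer is a pigeonhole argument. Among many tasks from a bounded set, most have close neighbors, which gives guarantees in terms of covering numbers [2]. The loss in [1] permits more, because its bias is the distance from the target to a *mixture* of sources. Two distant sources on opposite sides of the target can replace a close one.

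In this paper, we determine how much of this cancellation is forced in every collection of tasks. Our contributions are as follows.

- For any family of distributions, we characterize how many tasks can fail to reduce their loss by a given factor. The relevant quantity is a convex independence number.
- For $D$-dimensional linear families with $D\ge 2$, we show that the worst-case trace of the transferability matrix grows as $N^{(D-1)/(D+3)}$. The upper and lower bounds match up to constants independent of $D$. For $D=1$ the growth is logarithmic.
- For curved families, we show that convex combinations attain the minimax rate at every smoothness between one and two, however the tasks are placed. Further smoothness does not improve their rate.
- We give a data-driven algorithm that attains these rates when the alphabet is large.

All proofs are in the supplementary material after the references.

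## 2 Problem Formulation and Analysis

Let $\mathcal Z=\mathcal X\times\mathcal Y$ have $m\ge2$ elements. All task distributions have positive entries. We write

$$\|u\|_P^2\triangleq\sum_z\frac{u(z)^2}{P(z)},\qquad \chi^2(P,Q)\triangleq\|Q-P\|_P^2,\qquad V(P,Q)\triangleq\sum_z\frac{Q(z)(1-Q(z))}{P(z)},$$

and $V\triangleq V(P,P)=m-1$. The Euclidean norm is $|\cdot|$, and $\mathcal A$ is the probability simplex in $\mathbb R^k$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 The Transferability Matrix

There are $k$ tasks. Task $i$ has $n_i$ i.i.d. samples from $P_i$, with empirical distribution $\hat P_i$. Different tasks are sampled independently, and $N\triangleq\sum_in_i$. By [1, Theorem 3], the testing loss of $\alpha\in\mathcal A$ on target $i$ is

$$L_i(\alpha)\triangleq\mathbb E\,\chi^2\Big(P_i,\sum_j\alpha_j\hat P_j\Big)=\chi^2\Big(P_i,\sum_j\alpha_jP_j\Big)+\sum_j\frac{\alpha_j^2}{n_j}V(P_i,P_j).\tag{1}$$

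We call the two terms the bias and the variance. The *transferability matrix* $A$ has the unique minimizer of (1) as its $i$th row. We denote the minimum by $L_i^*$, and the average testing loss by

$$\bar L\triangleq\sum_i\frac{n_i}{N}L_i^*.$$

**Proposition 1.** *For each $i$, we have $L_i^*=A_{ii}V/n_i$. Hence $\bar L=(V/N)\operatorname{tr}A$.*

Without transfer, task $i$ has loss $V/n_i$. Transfer therefore multiplies its effective sample size by $1/A_{ii}$. The trace acts as an effective number of tasks: it equals $1$ when all tasks coincide, and is close to $k$ when no task helps another.

### 2.2 Tasks from an Arbitrary Family

Suppose that the tasks belong to a family $\mathcal F$, and put

$$\kappa\triangleq\sup_{P,Q\in\mathcal F}\frac{V(P,Q)}{V},\qquad \lambda\triangleq\frac{\kappa V}{N}.$$

We assume $\kappa<\infty$. If the likelihood ratios within $\mathcal F$ are at most $B$, then $\kappa\le B$.

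**Definition 2.** *For $t\ge0$, a finite set $S\subset\mathcal F$ is $t$-independent if $\chi^2(P,Q)>t$ for all $P\in S$ and $Q\in\operatorname{conv}(S\setminus\{P\})$. The convex independence number $J(t)$ is the supremum of the sizes of such sets.*

A $t$-independent set is in particular a packing, but the requirement is much stronger. For example, a segment has $J(t)\le2$ at every scale.

**Theorem 3.** *For any tasks from $\mathcal F$, any sample sizes, and all $t\ge0$ and $\nu>0$,*

$$\sum_{i:\;L_i^*>t+\kappa V/\nu}n_i\;\le\;2\nu J(t).\tag{2}$$

For equal sample sizes, this answers our question up to constants.

**Corollary 4.** *Let $g\ge2$. Let $F(g,n)$ be the supremum of $\#\{i:A_{ii}>1/g\}$ over all finite collections of tasks from $\mathcal F$ with $n$ samples each. Then*

$$\Big\lfloor\frac g2\Big\rfloor\,J\Big(\frac{2V}{gn}\Big)\;\le\;F(g,n)\;\le\;4\kappa g\,J\Big(\frac{V}{2gn}\Big).$$

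However many tasks there are, all but $F(g,n)$ of them gain a factor of at least $g$. Up to the constants shown, the worst collection is an independent set in which each member is repeated about $g/2$ times.

## 3 Parametric Families and Transfer Learning Algorithm

We now evaluate the average loss for families with few parameters. The lower bounds use *balanced* families, in which every probability lies in $[\frac3{4m},\frac5{4m}]$, so that $\kappa\le5/3$. For $k$ tasks with $n$ samples each and a scale $\Delta>0$, define

$$\tau_\gamma\triangleq\min\Big\{\frac Vn,\ \Delta^{1-\gamma}\Big(\frac VN\Big)^{\gamma}\Big\},\qquad N=kn.$$

### 3.1 Linear Families

Call $\mathcal F$ *$(D,\Delta)$-linear* if it lies in an affine subspace of dimension $D$ and $\chi^2(P,Q)\le\Delta$ for all $P,Q\in\mathcal F$.

**Theorem 5.** *Let $\gamma=4/(D+3)$.*

*(a) For any tasks from a $(D,\Delta)$-linear family and any sample sizes,*

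$$\bar L\le\begin{cases}\lambda+4\lambda\log(1+\Delta/\lambda),&D=1,\\[2pt] C\,(\Delta^{1-\gamma}\lambda^\gamma+\lambda),&D\ge2.\end{cases}$$

*(b) Let $D\ge2$, $m\ge4(D-1)$ and $V/(kn)\le\Delta\le1$. There are $k$ tasks with $n$ samples each, from a balanced $(D,\Delta)$-linear family, such that $L_i^*\ge c\,\tau_\gamma$ for every $i$.*

*(c) Let $\Delta\le1$. There are collections from a balanced $(1,\Delta)$-linear family, with $N$ arbitrarily large, such that $\bar L\ge c\,(V/N)\log(1+N\Delta/V)$.*

Since $L_i^*\le V/n$ always holds, parts (a) and (b) match. Under the conditions of (b), the worst case over balanced linear families is

$$\sup\operatorname{tr}A\;\asymp\;\min\Big\{k,\ \Big(\frac{N\Delta}{V}\Big)^{\frac{D-1}{D+3}}\Big\},\tag{3}$$

with absolute constants.

This also gives the cost of requiring nonnegative coefficients. With signed coefficients, the classical leverage argument achieves average loss at most $(D+1)\lambda$ (Section C). Nonnegativity guarantees that the combined model is a distribution, but it raises the effective number of tasks from order $D+1$ to (3).

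### 3.2 Smooth Families

A curved family with few parameters may span a space of very high dimension, where Theorem 5 says little. The rate nevertheless depends only on the number of parameters and the smoothness.

**Definition 6.** *Let $\beta\in[1,2]$, and let $\Theta$ be any subset of the closed unit ball of $\mathbb R^s$. The family $\{P_\theta\}_{\theta\in\Theta}$ is $(s,\beta,\Delta)$-smooth if there are linear maps $G_\theta:\mathbb R^s\to\mathbb R^m$ such that, for all $\theta,\theta'\in\Theta$ and $v\in\mathbb R^s$,*

$$\|G_\theta v\|_{P_\theta}\le\sqrt\Delta\,|v|,\qquad\|P_{\theta'}-P_\theta-G_\theta(\theta'-\theta)\|_{P_\theta}\le\sqrt\Delta\,|\theta'-\theta|^\beta.$$

When $G_\theta$ is the derivative, the first condition bounds the Fisher information by $\Delta$.

**Theorem 7.** *Let $\gamma=2\beta/(2\beta+s)$.*

*(a) For any tasks from an $(s,\beta,\Delta)$-smooth family and any sample sizes, $\bar L\le C(\Delta^{1-\gamma}\lambda^\gamma+\lambda)$.*

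*(b) Let $V/(kn)\le\Delta\le1$. There are fixed parameters $\theta_1,\dots,\theta_k$ with the following property. For any estimators $\hat Q_1,\dots,\hat Q_k$, each based on all the samples, with $n$ samples per task, some balanced $(s,\beta,\Delta)$-smooth family satisfies*

$$\frac1k\sum_i\mathbb E\,\chi^2(P_{\theta_i},\hat Q_i)\ge c\,\tau_\gamma.$$

*(c) For $D=s+1$, the family in Theorem 5(b) can be chosen $(s,2,\Delta)$-smooth, with $P_\theta$ a quadratic polynomial in $\theta$.*

Parts (a) and (b) show that no estimator has a better worst-case rate than the combination in [1], even if it is told the parameters of the tasks. Part (a) places no density or regularity condition on these parameters. Part (c) shows that convex combinations cannot improve on the exponent $4/(s+4)$, even for analytic families.

### 3.3 Multi-source Transfer Learning Algorithm

The matrix $A$ depends on the unknown distributions. Algorithm 1 chooses each row by minimizing an unbiased risk estimate in the style of Mallows [3]. It uses a reference distribution $R$ and has no tuning parameter.

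**Algorithm 1** Knowledge Transfer Among All Tasks

> **Input:** empirical distributions $\hat P_1,\dots,\hat P_k$, sample sizes, reference $R$
>
> **for** $i=1,\dots,k$ **do**
>
> 1. $\hat v_i\leftarrow\frac1{n_i-1}\sum_z\hat P_i(z)(1-\hat P_i(z))/R(z)$
> 2. $\hat\alpha\leftarrow\arg\min_{\alpha\in\mathcal A}\ \|\sum_j\alpha_j\hat P_j-\hat P_i\|_R^2+2\alpha_i\hat v_i$
> 3. $\hat Q_i\leftarrow\sum_j\hat\alpha_j\hat P_j$
>
> **return** $\hat Q_1,\dots,\hat Q_k$

**Theorem 8.** *Suppose that $R/B\le P_i\le BR$, $\chi^2(P_i,P_j)\le\Delta$ and $n_i\ge n\ge2$ for all $i,j$. Let $m_R=1/\min_zR(z)$ and $\ell=\log(2k)$. Then, for every $i$,*

$$\mathbb E\,\chi^2(P_i,\hat Q_i)\le B^2(L_i^*+C\eta),\qquad\eta\triangleq\sqrt{\Delta+\frac{m_R\ell}{n}}\,\Big(\sqrt{\frac\ell n}+\frac{\sqrt{m_R}\,\ell}{n}\Big).$$

For instance, take a balanced family, uniform $R$, $n_i=n\ge m$, and $\Delta=m/n$. The differences between tasks are then on the scale of their sampling errors. Combining Theorem 8 with Theorem 5 or 7 gives

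$$\frac1k\sum_i\mathbb E\,\chi^2(P_i,\hat Q_i)\le C\,\frac mn\Big(k^{-\gamma}+\frac{\ell^{3/2}}{\sqrt m}\Big).$$

When $m\ge k^{2\gamma}\ell^3$, the first term dominates. The algorithm is then minimax rate optimal on smooth families, without knowing $s$, $\beta$ or the parameters of the tasks.

## 4 Examples and Comparisons

### 4.1 Examples

**Mixtures of two populations.** Here $D=1$. Taking $t=0$ and $\nu=\kappa gn$ in (2), all but $4\kappa g$ tasks of equal size $n$ gain a factor of at least $g$. This holds even if every pair of tasks is separated by far more than the sampling error.

**Factorization models.** Consider the distributions $P_X(x)P_Y(y)(1+\boldsymbol f(x)^{\mathrm T}\boldsymbol g(y))$ of [1], with $P_X$, $P_Y$ and a $d$-dimensional feature $\boldsymbol f$ fixed. They lie in an affine subspace of dimension at most $d|\mathcal Y|$, so the exponent in Theorem 5 does not depend on $|\mathcal X|$.

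**Softmax models.** Let $P_\theta(z)\propto R(z)e^{\langle\theta,f(z)\rangle}$, with $|\theta|\le1$ and $|f(z)|\le b\le1$. For $v=\theta'-\theta$, the ratio $r(x)=P_{\theta+xv}(z)/P_\theta(z)$ satisfies $r\le e^4$, $|r'(0)|\le2b|v|$ and $|r''|\le4e^4b^2|v|^2$ on $[0,1]$. The family is therefore $(s,2,Cb^2)$-smooth, with $\kappa\le e^4$.

### 4.2 Comparison with Covering Bounds

Our upper bounds on $\bar L$ use only the form of (1), namely a squared norm plus variance terms bounded by $\kappa V\alpha_j^2/n_j$. They therefore also hold for estimating $k$ Euclidean mean vectors, with $\kappa V$ replaced by the largest covariance trace.

In that setting, the guarantee of [2, Section 3.1] has order $t+\lambda\,\mathcal N(c\sqrt t)$, where $\mathcal N$ is the covering number of the means. Table 1 compares our results with the exponents obtained by optimizing this bound over $t$.

**Table 1:** Exponent $\gamma$ in the worst-case average loss $N^{-\gamma}$.

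| Family | Covering bound [2] | This paper (sharp) |
|---|---|---|
| Segment | $2/3$ | $1$, with a logarithmic factor |
| Planar region | $1/2$ | $4/5$ |
| Linear, dimension $D\ge2$ | $2/(D+2)$ | $4/(D+3)$ |
| Smooth with $\beta=2$, $s$ parameters | $2/(s+2)$ | $4/(s+4)$ |

For fixed $D\ge2$ and $\Delta\asymp V/n$, reducing the average loss by a factor $g$ takes on the order of $g^{(D+3)/4}$ tasks in the worst case. The covering bound requires $g^{(D+2)/2}$.

## 5 Related Work

**Transferability and Source Weighting.** The loss (1) and its minimizer are due to Tong et al. [1]. Later work optimizes source weights and sample quantities under the K-L divergence [4], or studies adaptation to unknown source biases [5]. These results concern one target. Guarantees for a target that is close to a mixture of sources appear in [6], and synthetic control rests on a similar condition [7]. Theorem 3 shows when such a condition must hold for most members of a collection, with weights spread widely enough to reduce variance.

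**Multi-task Averaging.** The closest work is by Marienwald, Fermanian and Blanchard [2], who build on [8] and prove the covering bound above. The same authors later treat unequal samples and data-driven convex aggregation [9]. Their benchmark is an oracle that knows which means are near the target but not their positions. Our faster rates come from the positions. Theorem 8 is a standard convex aggregation argument [10], and the observation that high dimension makes the weights learnable is already in [2, 9]. Spectral methods exploit smoothness by a different route, without convex weights [11].

**Convex Geometry and Approximation.** The set $K_\nu$ in the proof of Theorem 3 is a zonoid trimmed region [12], and the selection step is a weighted form of the greedy proof of Turán's theorem. The role of $J(t)$ is analogous to that of the star number in active learning [13]. The exponent $(D-1)/2$ for approximation by polytopes goes back to Dudley and to Bronshtein and Ivanov, and we use the affine-invariant form in [14]. Controlling positive weights through linear and quadratic test functions, and the resulting saturation at order two, are ideas of Korovkin [15]. Theorem 7(b) uses Assouad's method [16].

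## 6 Conclusion

When every task is also a source, the number of tasks that gain little from transfer is governed by convex independence. This yields sharp rates for the testing loss of [1] on linear and smooth families, which improve polynomially on guarantees based on pairwise similarity. Our algorithm attains these rates for large alphabets, given a reference distribution comparable to the tasks. We have not determined the smallest alphabet size for which this is possible.

# Supplementary Material

## A Proof of Proposition 1

The case $k=1$ is immediate. Otherwise write $\alpha=ae_i+(1-a)w$, where $w\in\mathcal A$ and $w_i=0$. By (1),

$$L_i(\alpha)=a^2V/n_i+(1-a)^2L_i(w).$$

Let $L'>0$ be the minimum of $L_i(w)$ over such $w$. The optimal $a$ is $L'/(L'+V/n_i)$, and substituting it gives the value $aV/n_i$. ∎

## B Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Since $J(t)\ge1$, we may assume $\nu\le N$. Write $n(I)=\sum_{j\in I}n_j$, and call $i$ *bad* if $L_i^*>t+\kappa V/\nu$. Define the nonempty compact convex set

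$$K_\nu=\Big\{\sum_j\alpha_jP_j:\ \alpha\in\mathcal A,\ \alpha_j\le n_j/\nu\text{ for all }j\Big\}.$$

For these coefficients, the variance in (1) is at most $\kappa V\sum_j\alpha_j/\nu=\kappa V/\nu$. Hence, for bad $i$, the ellipsoid

$$E_i=\{Q\in\mathbb R^m:\|Q-P_i\|_{P_i}^2\le t\}$$

is disjoint from $K_\nu$. Choose a closed half-space $H_i$ that contains $E_i$ and misses $K_\nu$, and let $\Gamma_i=\{j:P_j\in H_i\}$. Then $i\in\Gamma_i$. Moreover $n(\Gamma_i)<\nu$, since otherwise the weights $n_j/n(\Gamma_i)$ on $\Gamma_i$ would give a point of $H_i\cap K_\nu$.

We now select bad tasks greedily. Let $U$ be the set of remaining bad tasks. Double counting gives

$$\sum_{i\in U}n_i\,n(\{j\in U:i\in\Gamma_j\})=\sum_{j\in U}n_j\,n(\Gamma_j\cap U)\le\nu\,n(U).$$

So, if $U$ is nonempty, some $i\in U$ has $n(\{j\in U:i\in\Gamma_j\})\le\nu$. Select it, and delete from $U$ both this set and $\Gamma_i$. Each round deletes $i$ and removes total sample size at most $2\nu$. Repeat until $U$ is empty.

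Distinct selected tasks $i,j$ satisfy $P_j\notin H_i$ and $P_i\notin H_j$, so their distributions are distinct. The complement of $H_i$ is convex and misses $E_i$. Hence every mixture $Q$ of the other selected distributions has $\chi^2(P_i,Q)>t$. The selected distributions are thus $t$-independent, and there are at most $J(t)$ rounds. ∎

**Lemma 9.** *Let $t>0$, and suppose that all tasks belong to a $t$-independent set. If the tasks with distribution $P_i$ have $n'$ samples in total, then $L_i^*>(1/t+n'/V)^{-1}$.*

**Proof.** Let $a$ be the total optimal weight on these tasks. By Cauchy–Schwarz, the variance is at least $a^2V/n'$. If $a=1$, the claim follows. Otherwise the bias equals $(1-a)^2\chi^2(P_i,Q)$ for a mixture $Q$ of other members of the set. Therefore

$$L_i^*>a^2V/n'+(1-a)^2t\ge(1/t+n'/V)^{-1}.\qquad∎$$

**Proof of Corollary 4.** By Proposition 1, $A_{ii}>1/g$ is equivalent to $L_i^*>V/(gn)$. For the upper bound, apply (2) with $t=V/(2gn)$ and $\nu=2\kappa gn$. For the lower bound, take any $t$-independent set with $t=2V/(gn)$, repeat each member $\lfloor g/2\rfloor$ times, and apply Lemma 9. ∎

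## C Proofs of the Upper Bounds in Theorems 5 and 7

Let $\mu$ give mass $n_i/N$ to task $i$, so that $\bar L=\int_0^\infty\mu\{L_i^*>u\}\,du$. If $\chi^2\le T$ on $\mathcal F$, the pooled weights $\alpha_j=n_j/N$ give

$$L_i^*\le T+\lambda.\tag{4}$$

**Lemma 10.** *Suppose that $\chi^2\le T$ on $\mathcal F$ and $J(t)\le(T/t)^p$ for $0<t\le T$, where $p\ge1/4$. With $\gamma=1/(1+p)$, we have $\bar L\le18\,T^{1-\gamma}\lambda^\gamma+2\lambda$.*

**Proof.** If $\lambda>T$, use (4). Otherwise all losses are at most $2T$. For $0<u\le2T$, taking $t=u/2$ and $\nu=2\kappa V/u$ in (2) gives

$$\mu\{L_i^*>u\}\le\frac{4\lambda}{u}\Big(\frac{2T}{u}\Big)^p.$$

Integrate this above $u_0=2T^{1-\gamma}\lambda^\gamma$, and bound the measure by $1$ below $u_0$. We obtain

$$\bar L\le u_0+\frac{4\lambda}{p}\Big(\frac{2T}{u_0}\Big)^p=\Big(2+\frac4p\Big)T^{1-\gamma}\lambda^\gamma.\qquad∎$$

We use the following theorem of Naszódi, Nazarov and Ryabogin [14]. If $K\subset\mathbb R^d$ is a convex body with centroid at the origin and $0<\varepsilon<1/2$, then some polytope $K'$ with at most $e^{Cd}\varepsilon^{-(d-1)/2}$ vertices satisfies $(1-\varepsilon)K\subset K'\subset K$.

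**Lemma 11.** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge2$ and $0<\varepsilon<1/2$, and let $S$ be a nonempty finite subset of a $d$-dimensional affine space. Then there are $\bar x\in\operatorname{conv}S$ and $S'\subset S$ such that $|S'|\le(C_0/\varepsilon)^{(d-1)/2}$ and*

$$(1-\varepsilon)x+\varepsilon\bar x\in\operatorname{conv}S'\quad\text{for all }x\in S.$$

**Proof.** The case of a single point is trivial. Otherwise apply the cited theorem to $\operatorname{conv}S$ within its affine hull, with $\bar x$ its centroid. By Carathéodory's theorem, each vertex of the polytope is a mixture of at most $d+1$ points of $S$. Let $S'$ collect these points. Since $d\ge2$, we have $(d+1)e^{Cd}\le C_0^{(d-1)/2}$ for a suitable absolute $C_0$. ∎

**Proof of Theorem 5(a).** If $D=1$, then $J(0)\le2$. Taking $t=0$ and $\nu=\kappa V/u$ in (2) gives $\mu\{L_i^*>u\}\le4\lambda/u$. By (4),

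$$\bar L\le\lambda+\int_\lambda^{\Delta+\lambda}\frac{4\lambda}{u}\,du=\lambda+4\lambda\log(1+\Delta/\lambda).$$

Now let $D\ge2$, and let $S$ be $t$-independent with $0<t\le\Delta$. Apply Lemma 11 with $\varepsilon=\frac13\sqrt{t/\Delta}$. If some $P\in S$ were not in $S'$, then $Q=(1-\varepsilon)P+\varepsilon\bar x$ would be a mixture of the other members, with

$$\chi^2(P,Q)=\varepsilon^2\chi^2(P,\bar x)\le\varepsilon^2\Delta\le t.$$

Hence $S=S'$, and $J(t)\le(T/t)^{(D-1)/4}$ with $T=9C_0^2\Delta$. This bound also holds for $\Delta\le t\le T$, where $J(t)=1$. Apply Lemma 10 with $p=(D-1)/4$. ∎

**Proof of Theorem 7(a).** Definition 6 gives $\chi^2\le36\Delta$ on the family. Let $S$ be $t$-independent with $0<t\le36\Delta$. Choose one parameter $\theta_j$ for each member, and apply Lemma 11 to the lifted points $(\theta_j,|\theta_j|^2)\in\mathbb R^{s+1}$, with

$$\varepsilon=\tfrac13\big(t/(36\Delta)\big)^{1/\beta}.$$

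Suppose that the lifted point of some parameter $\theta$ is not retained. Then there are probability weights $w$ on the other members, and $\pi$ on all members, such that

$$\sum_jw_j\varphi(\theta_j)=(1-\varepsilon)\varphi(\theta)+\varepsilon\sum_j\pi_j\varphi(\theta_j)$$

whenever $\varphi(x)$ is an affine function of $(x,|x|^2)$. Taking $\varphi(x)=x-\theta$ and $\varphi(x)=|x-\theta|^2$ gives

$$\Big|\sum_jw_j(\theta_j-\theta)\Big|\le2\varepsilon,\qquad\sum_jw_j|\theta_j-\theta|^2\le4\varepsilon.$$

By Definition 6 and Jensen's inequality,

$$\Big\|\sum_jw_jP_{\theta_j}-P_\theta\Big\|_{P_\theta}\le\sqrt\Delta\,\big(2\varepsilon+(4\varepsilon)^{\beta/2}\big)\le6\sqrt\Delta\,\varepsilon^{\beta/2}\le\sqrt t.$$

This contradicts independence, so every point is retained. Consequently,

$$J(t)\le(C_0/\varepsilon)^{s/2}\le(T/t)^{s/(2\beta)},\qquad T=36(3C_0)^2\Delta.$$

For $36\Delta\le t\le T$ we have $J(t)=1$. Apply Lemma 10 with $p=s/(2\beta)\ge1/4$. ∎

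**Signed coefficients.** We verify the comparison in Section 3.1. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the vectors $(\sqrt{n_j}\,\varphi(P_j))_j$ with $\varphi$ affine. Its rank is at most $D+1$. For target $i$, the weights $\alpha_j=\sqrt{n_j/n_i}\,\Pi_{ij}$ satisfy $\sum_j\alpha_j\varphi(P_j)=\varphi(P_i)$ for every affine $\varphi$. They therefore sum to one and have zero bias. Since $\sum_j\alpha_j^2/n_j=\Pi_{ii}/n_i$, the average loss is at most $\lambda\operatorname{tr}\Pi\le(D+1)\lambda$.

## D Proofs of the Lower Bounds in Theorems 5 and 7

Two of the constructions group the tasks in the same way. Write $\gamma=1/(1+p)$ and $\tau=\tau_\gamma$, and assume $V/N\le\Delta$. The definition of $\tau$ gives

$$\tau\le\Delta,\qquad N\tau/V\le k,\qquad N\tau/V\le(\Delta/\tau)^p.\tag{5}$$

Let $M=\lceil N\tau/V\rceil\le k$, and divide the tasks as evenly as possible into $M$ groups. The total sample size of each group is at most

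$$n\lceil k/M\rceil\le2N/M\le2V/\tau.\tag{6}$$

**Proof of Theorems 5(b) and 7(c).** Put $s=D-1$ and $p=s/4$. Choose disjoint blocks $I_0,\dots,I_s\subset\mathcal Z$ with $|I_0|=2\lfloor m/4\rfloor$ and $|I_b|=2\lfloor m/(4s)\rfloor$ for $b\ge1$. Both $|I_0|/m$ and $s|I_b|/m$ lie in $[1/4,1/2]$. Let $\sigma(z)=\pm1$ sum to zero on each block. For $\theta\in\Theta=[-s^{-1/2},s^{-1/2}]^s$ and $a=\sqrt\Delta/4$, define

$$mP_\theta(z)=\begin{cases}1+a\sigma(z)|\theta|^2,&z\in I_0,\\ 1+a\sigma(z)\sqrt s\,\theta^{(b)},&z\in I_b,\ b\ge1,\\ 1,&\text{otherwise},\end{cases}$$

where $\theta^{(b)}$ is the $b$th coordinate. This family is balanced and is an affine image of the points $(|\theta|^2,\theta)$. A displacement $(v_0,v)$ in these coordinates gives a vector $u\in\mathbb R^m$ with

$$\frac\Delta{80}(v_0^2+|v|^2)\le\|u\|_{P_\theta}^2\le\frac\Delta{24}(v_0^2+|v|^2).\tag{7}$$

The $\chi^2$ diameter is thus at most $5\Delta/24$, so the family is $(D,\Delta)$-linear. Its derivative in direction $v$ corresponds to $(2\langle\theta,v\rangle,v)$, and its Taylor remainder to $(|\theta'-\theta|^2,0)$. By (7), it is also $(s,2,\Delta)$-smooth.

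Choose $h$ with $\Delta(3h)^4=\tau$. The cube $\Theta$ has volume $(2/\sqrt s)^s$, and a ball of radius $h$ has volume at most $(2\pi e/s)^{s/2}h^s$. A maximal $h$-separated subset of $\Theta$ therefore has at least $(3h)^{-s}=(\Delta/\tau)^p$ points. By (5), we may select $M$ of them.

Let $\theta$ be one selected point, and let $w$ be probability weights on the others. Put $v=\sum_jw_j\theta_j-\theta$ and $v_0=\sum_jw_j|\theta_j|^2-|\theta|^2$. Then

$$h^2\le\sum_jw_j|\theta_j-\theta|^2=v_0-2\langle\theta,v\rangle\le\sqrt{5(v_0^2+|v|^2)}.$$

By (7), $\chi^2(P_\theta,\sum_jw_jP_{\theta_j})\ge\Delta h^4/400=\tau/32400$. The selected distributions are thus $(\tau/40000)$-independent. Assign one to each group. Lemma 9 and (6) give $L_i^*\ge\tau/40002$ for every $i$. ∎

**Proof of Theorem 5(c).** Let $\sigma$ take each of the values $\pm1$ on $\lfloor m/2\rfloor$ symbols, and the value $0$ on any remaining symbol. The family

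$$P_u=\frac1m\Big(1+\frac{\sqrt\Delta}{4}\sigma u\Big),\qquad u\in[0,1],$$

is balanced and $(1,\Delta)$-linear. It satisfies $\chi^2(P_u,P_{u'})\ge\Delta(u-u')^2/30$ and $V(P_u,P_{u'})\ge3V/5$.

Let $n=\lceil V/\Delta\rceil$. For $j=1,\dots,k$, give task $j$ the parameter $u_j=2^{-j}$ and $n_j=8^jn$ samples. Fix $i$ and $\alpha\in\mathcal A$, and put

$$b=\sum_j\alpha_ju_j-u_i,\qquad q=\frac{b^2}{n}+\sum_j\frac{\alpha_j^2}{n_j}.$$

Then $L_i(\alpha)\ge Vq/30$. The affine function $\varphi(u)=2^{i+1}u-1$ equals $1$ at $u_i$ and is nonpositive at $u_j$ for $j>i$. Hence

$$1=\sum_j\alpha_j\varphi(u_j)-2^{i+1}b\le\sum_{j\le i}\alpha_j2^{i+1-j}+2^{i+1}|b|.$$

Cauchy–Schwarz now gives

$$1\le q\,n4^{i+1}\Big(1+\sum_{j=1}^i2^j\Big)\le8n_iq.$$

Thus $L_i^*\ge V/(240n_i)$, and $\bar L\ge kV/(240N)$. Finally, $N\Delta/V\le3\cdot8^k$, so $k\ge c\log(1+N\Delta/V)$. ∎

**Proof of Theorem 7(b).** Put $p=s/(2\beta)$, and choose $h\le1/2$ with $\Delta(2h)^{2\beta}=\tau$. A maximal $2h$-separated subset of the unit ball has at least $(2h)^{-s}=(\Delta/\tau)^p$ points. Select $M$ of them, $x_1,\dots,x_M$, and give every task in group $l$ the parameter $x_l$.

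Form $\lfloor m/2\rfloor$ disjoint pairs of symbols. For each group $l$ and pair $\{z,z'\}$, choose an independent uniform sign $\omega_l(z)=-\omega_l(z')$. Set $\omega_l=0$ on any unpaired symbol. With $\psi(x)=(1-|x|^2)_+^2$ and $a=\sqrt\Delta\,h^\beta/8$, define

$$P_\theta(z)=\frac{1+af_z(\theta)}{m},\qquad f_z(\theta)=\sum_l\omega_l(z)\,\psi\Big(\frac{\theta-x_l}{h}\Big).$$

The supports of the bumps have disjoint interiors and $a\le1/16$, so the family is balanced. We have $|\nabla f_z|\le2/h$, and $\nabla f_z$ is $(8/h^2)$-Lipschitz. The Taylor remainder of $f_z$ at distance $r$ is therefore at most

$$\min\{4r/h,\ 4r^2/h^2\}\le4(r/h)^\beta.$$

Since $\|u\|_{P_\theta}\le\sqrt2\,m\max_z|u(z)|$, both conditions of Definition 6 hold with $G_\theta$ the derivative.

Note that $\tau/1024\le a^2\le\tau/256$. Flipping one sign changes only the distribution of one group. The K-L divergence per sample is at most the corresponding $\chi^2$-divergence, which is at most $10a^2/m$. By (6), the divergence between the two laws of all the samples is at most $20a^2/\tau\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence any guess of a sign is wrong with probability at least $1/4$.

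For task $i$, guess the sign of its group on the pair $\{z,z'\}$ by the sign of $\hat Q_i(z)-\hat Q_i(z')$. When the guess is wrong, the squared errors on these two symbols sum to at least $2a^2/m^2$. They then contribute at least $a^2/m$ to $\chi^2(P_{\theta_i},\hat Q_i)$. Summing over the at least $m/3$ pairs, the expected loss of each task, averaged over $\omega$, is at least $a^2/12\ge c\tau$. Some fixed $\omega$ therefore has average loss at least $c\tau$. ∎

## E Proof of Theorem 8

The case $k=1$ is immediate, so let $k\ge2$. In this proof, norms and inner products have reference $R$. We use

$$B^{-1}\|u\|^2\le\|u\|_{P_i}^2\le B\|u\|^2.\tag{8}$$

Fix $i$, and write $\xi_j=\hat P_j-P_j$ and $Q_\alpha=\sum_j\alpha_j\hat P_j$. Define

$$W_i=\|\xi_i\|^2-\hat v_i,\qquad W_j=\langle\hat P_j-P_i,\xi_i\rangle\quad(j\ne i).$$

Expanding the square, the objective in Algorithm 1 equals

$$\|Q_\alpha-P_i\|^2-2\sum_j\alpha_jW_j+\|\xi_i\|^2.$$

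Comparing its minimizer with the $i$th row of $A$, and using (8), gives

$$\mathbb E\|\hat Q_i-P_i\|^2\le BL_i^*+4\,\mathbb E\max_j|W_j|.\tag{9}$$

For the samples $z_1,\dots,z_{n_i}$ of task $i$, let $X_a=\delta_{z_a}-P_i$, where $\delta_z$ is a point mass. For any fixed $u$,

$$\mathbb E\langle X_a,u\rangle^2\le B\|u\|^2,\qquad|\langle X_a,u\rangle|\le2\sqrt{m_R}\,\|u\|,\qquad\mathbb E\|X_a\|^2\le Bm.\tag{10}$$

*The term $W_i$.* Since $n_i(n_i-1)\hat v_i=\sum_a\|X_a-\xi_i\|^2$, we have

$$W_i=\frac1{n_i(n_i-1)}\sum_{a\ne b}\langle X_a,X_b\rangle.$$

Terms for different unordered pairs are uncorrelated, so (10) gives $\mathbb EW_i^2\le2B^2m/(n_i(n_i-1))$. As $m\le m_R$, it follows that $\mathbb E|W_i|\le2B\sqrt m/n\le CB\eta$.

*The terms $W_j$ with $j\ne i$.* Let $Y=\max_{j\ne i}\|\hat P_j-P_i\|$. Conditionally on the other tasks, each $W_j$ is an average of $n_i$ independent centered variables. Bernstein's inequality and the associated maximal inequality [17, Chapter 2], with the bounds (10), give

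$$\mathbb E\max_{j\ne i}|W_j|\le C\,\mathbb EY\,\Big(\sqrt{\frac{B\ell}{n}}+\frac{\sqrt{m_R}\,\ell}{n}\Big).$$

It remains to bound $\mathbb EY$. We have $\|P_j-P_i\|\le\sqrt{B\Delta}$ and $\mathbb E\|\xi_j\|\le\sqrt{Bm/n}$. Changing one sample changes $\|\xi_j\|$ by at most $\sqrt{2m_R}/n_j$. By the bounded differences inequality [17, Chapter 6], $\|\xi_j\|-\mathbb E\|\xi_j\|$ is sub-Gaussian with variance factor at most $m_R/(2n)$. Hence

$$\mathbb EY\le\sqrt{B\Delta}+\sqrt{Bm/n}+\sqrt{m_R\ell/n}\le C\sqrt{B(\Delta+m_R\ell/n)}.$$

Altogether, $\mathbb E\max_j|W_j|\le CB\eta$. Substituting into (9) and applying (8) once more proves the theorem. ∎
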